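# For Q ≥ 3, every graph with enough edges has a temperature at which the Swendsen-Wang process is slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gore and Jerrum showed that the Swendsen-Wang process for the ferromagnetic Potts model with $Q\ge3$ states mixes slowly on the complete graph at a suitable temperature. We ask how many edges force such a temperature to exist, whatever the structure of the graph, and we determine the exponent. For each $Q\ge3$ there is a number $s_Q\in(2,3)$, the zero of an explicit integral, such that the following holds for every $\varepsilon>0$ and all large $n$. Every $n$-vertex graph with at least $n^{2-1/s_Q+\varepsilon}$ edges has a temperature at which mixing takes at least stretched-exponential time. Some $n$-vertex graphs with at least $n^{2-1/s_Q-\varepsilon}$ edges mix in polynomial time at all temperatures. For graphs whose edge density is bounded away from zero, the lower bound is exponential in $n$.

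## 1 Introduction

The Swendsen-Wang process samples configurations of the $Q$-state ferromagnetic Potts model by recolouring whole clusters of vertices at once. When $Q=2$ it mixes in polynomial time on every graph and at every temperature [14]. When $Q\ge3$ it can be trapped by a first-order phase transition, as Gore and Jerrum [12] discovered for the complete graph. The slow range of temperatures for that graph has since been identified [2, 8], and Gheissari, Lubetzky and Peres [10] raised the lower bound to $\exp(\Omega(n))$. Slow mixing is also known for random graphs [5, 6], for two-dimensional tori when $Q>4$ [9] and, when $Q$ is large, for higher-dimensional tori [3] and locally tree-like expanders [15].

These results all use detailed knowledge of the graph. But the complete graph is also simply the graph with the most edges, and this suggests an extremal question. *How many edges can an $n$-vertex graph have if the process is to mix rapidly on it at every temperature?* Throughout, all edges carry the same coupling constant and there is no external field.

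The answer involves the unique $s=s_Q\in(2,3)$ for which

$$\int_0^\infty\left(\frac{e^x-1}{e^x+Q-1}-\frac xQ\right)x^{-s}\,dx=0 .$$

Let $T(G)$ be the supremum, over all temperatures, of the relaxation time on $G$. Our main results (Propositions 8 and 12) are as follows, with positive constants $c,C$ depending only on $Q\ge 3$ and $s$.

- If $s>s_Q$, then *every* $n$-vertex graph of edge density $p$ has $T(G)\ge c\,n^{-4}\exp(c\,np^s)$.
- If $2<s<s_Q$, then for every $p$ *some* $n$-vertex graph of edge density at least $p$ has $T(G)\le n^C\exp(C\,np^s)$.

So the critical exponent for the number of edges is $2-1/s_Q$ (Corollary 13). Rough numerical integration gives $s_3\approx2.65$, and hence an exponent of about $1.62$ for three states. No numerical estimate is used in the proofs. With $p$ constant, the first bound extends the exponential slowdown of [10] from the complete graph to all dense graphs, at a temperature depending on the graph.

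The number $s_Q$ has appeared before. Iglói and Turban [17] found, in the mean-field approximation, that the Potts transition on a scale-free network changes order at degree exponent $s_Q+1$; see also [18], and [11] for a rigorous treatment of the annealed model. Our rapidly mixing graphs exploit their mechanism. What is new is that no other arrangement of edges achieves a better exponent, together with the bounds on the dynamics in both directions.

## 2 The Potts model

Fix an integer $Q\ge3$. Let $G=([n],E)$ be a graph with at least one edge, adjacency matrix $A$ and spectral radius $\lambda$. Graphs are simple unless stated otherwise. For a *coupling constant* $K>0$, the Potts distribution $\pi$ gives a colouring $\sigma\in[Q]^n$ probability proportional to $e^{K\,\mathrm{mon}(\sigma)}$, where $\mathrm{mon}(\sigma)$ counts the monochromatic edges. The letters $c,C$ denote positive constants that may change from line to line.

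### 2.1 Bonds and the Swendsen-Wang process

Given $\sigma\sim\pi$, *open* each monochromatic edge independently with probability $1-e^{-K}$, and let $\omega$ be the set of open edges. This is the coupling of Edwards and Sokal [7]. The law $\varphi$ of $\omega$ is the random cluster distribution, with weights $(e^K-1)^{|\omega|}Q^{k(\omega)}$, where $k(\omega)$ counts the clusters. Given $\omega$, the clusters have independent uniform colours.

A Swendsen-Wang step resamples $\omega$ given $\sigma$, and then $\sigma$ given $\omega$. Write $\tau(G,K)$ for the reciprocal of its spectral gap, so that $T(G)=\sup_K\tau(G,K)$.

Using mixing time instead would change $T(G)$ only by a polynomial factor. For $K\le4\ln n$ this follows from $\ln(1/\min\pi)=O(n^2\log n)$. For larger $K$, with high probability every monochromatic edge is opened throughout the first $O(\log n)$ steps. By then every component of $G$ is monochromatic, so the process mixes in $O(\log n)$ steps.

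Let $\omega_{-e}$ denote the states of the edges other than $e$, let $\omega^i$ denote those of the edges not incident with $i$, and let $\sigma_{-i}$ denote the colours of the vertices other than $i$. The following is immediate from the weights.

(∗) Given $\omega^i$, group the edges at $i$ according to the $\omega^i$-cluster of their other endpoint. The groups are independent. Within a group, a nonempty set $F$ of open edges has weight $(e^K-1)^{|F|}$, and the empty set has weight $Q$.

For a function $g$ of $\omega$, put $\mathcal H(g)=\sum_e\operatorname{Exp}\operatorname{Var}(g\mid\omega_{-e})$. Let $\tau_b$ be the least constant for which $\operatorname{Var}g\le\tau_b\mathcal H(g)$ for all $g$. Variances are minimal mean square errors, so multiplying the weights by factors in $[1,a]$ changes $\tau_b$ by a factor of at most $a$. This is the perturbation principle of Holley and Stroock [16].

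A *move* resamples $(\sigma,\omega)$ from the joint law conditionally on one of $\sigma$, $\omega$, $\omega_{-e}$ or $\sigma_{-i}$. The last two kinds *update* the edge $e$ and the vertex $i$. Part (i) below is a form of Ullrich's comparison [20].

**Lemma 1** *Parallel edges are allowed here.*

(i) $\tau_b\le\tau(G,K)\le Q|E|\tau_b$.

(ii) *Suppose a fixed sequence of $t$ moves can be coupled, from any two starting states, so that the final states agree with probability at least $q$. Then $\tau_b=O((t/q)^2)$.*

**Proof** (i) The process has the same nonzero eigenvalues as the chain $\omega\to\sigma\to\omega$, whose Dirichlet form is $\operatorname{Exp}\operatorname{Var}(g\mid\sigma)$. Given $\sigma$ the edges are independent, so this form is at most $\mathcal H(g)$ by the Efron-Stein inequality.

Conversely, put $a=1-e^{-K}$. Given $\omega_{-e}$, the edge $e$ is open with probability $a'=a\Pr(e\text{ monochromatic}\mid\omega_{-e})$, which equals $a$ or $a/(a+Q(1-a))$. Thus $a'(1-a')\le Qa'(1-a)$, whence

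$$\operatorname{Exp}\operatorname{Var}(g\mid\omega_{-e})\le Q\operatorname{Exp}\operatorname{Var}(g\mid\sigma,\omega_{-e})\le Q\operatorname{Exp}\operatorname{Var}(g\mid\sigma).$$

(ii) Each move acts on $L^2$ as a conditional expectation $\Pi$. We claim that $\|g-\Pi g\|^2=O(\mathcal H(g))$. Only a vertex update needs further argument.

Let $f=\operatorname{Exp}(g\mid\sigma)$ and $g'=\operatorname{Exp}(g\mid\omega^i)$. We have just seen that $\|g-f\|^2\le\mathcal H(g)$. Each group in (∗) has a product law reweighted by factors in $[1,Q]$, so $\|g-g'\|^2\le Q\mathcal H(g)$. Given $\sigma_{-i}$, the variables $\sigma_i$ and $\omega^i$ are independent. Hence $\Pi g=\operatorname{Exp}(f\mid\sigma_{-i},\omega^i)$, which is at least as close to $f$ as $g'$ is. The claim follows.

Repeating the sequence $O(1/q)$ times gives a kernel $P$ within total variation distance $1/16$ of equilibrium from every state. By interpolation between $L^1$ and $L^\infty$, we have $\|Pg\|\le\|g\|/2$ when $g$ has mean zero. Telescoping over the moves gives $\|g\|/2\le\|g-Pg\|=O(t/q)\,\mathcal H(g)^{1/2}$. ∎

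### 2.2 The exponent

Define

$$\theta(x)=\frac{e^x-1}{e^x+Q-1},\qquad D(x)=\theta(x)-\frac xQ,\qquad\gamma(x)=\theta(x)-x\theta'(x).$$

For $x\ge0$ we have $\theta(x)\le x$, $|D(x)|=O(\min(x^2,x))$ and $|\gamma(x)|+|x\gamma'(x)|=O(\min(x^2,1))$. For $2<s<3$ and $\rho\ge1$, put

$$I(s)=\int_0^\infty D(x)x^{-s}dx,\qquad I_2(s,\rho)=\int_0^\infty D(x)D(\rho x)x^{-s-1}dx .$$

Both functions are continuous.

**Lemma 2**

(i) *$I$ has a unique zero $s_Q$, and $I(s)$ has the sign of $s-s_Q$.*

(ii) *If $s<s_Q$, then $y^{s-1}\int_y^\infty\gamma(x)x^{-s}dx\ge c\min(y,1)^{s-1}$ for all $y>0$.*

(iii) *If $s\ge s_Q$, then $I_2(s,\rho)>-\rho I(s)/Q$.*

**Proof** The function $\theta$ is strictly convex up to $\ln(Q-1)$ and strictly concave afterwards. Since $\gamma'=-x\theta''$, the function $\gamma$ is first negative and then positive, with limit 1. So $d(x)=D(x)/x$, whose derivative is $-\gamma/x^2$, rises from 0 and then falls to $-1/Q$. Let $x_0$ be its positive zero.

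(i) The quantity $x_0^sI(s)=\int D(x)(x_0/x)^sdx$ is strictly increasing in $s$. It tends to $-\infty$ at $s=2$ and to $+\infty$ at $s=3$.

(ii) Integration by parts gives $\int_0^\infty\gamma x^{-s}dx=(2-s)I(s)>0$. By the sign pattern of $\gamma$, the integral from $y$ is then positive for every $y\ge0$. It is asymptotic to $y^{1-s}/(s-1)$ as $y\to\infty$.

(iii) Since $\rho\ge1$, the difference $d(\rho x)-d(\rho x_0)$ has the same sign as $D(x)$. Hence

$$I_2(s,\rho)=\rho\int_0^\infty D(x)d(\rho x)x^{-s}dx>\rho\,d(\rho x_0)I(s)\ge-\rho I(s)/Q.\qquad∎$$

## 3 A first-order phase transition

On the complete graph, the disordered phase remains locally stable for a while after it has ceased to carry most of the probability. We seek a coupling constant with the same two properties on an arbitrary graph. We shall raise $K$ until a certain inequality becomes tight. The inequality will give local stability, and its extremal vector will give a competing ordered phase.

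Define $\rho_0$ by $\rho_0^{\,s_Q-2}=12$. In this section and the next, fix $s\in(s_Q,3)$ so close to $s_Q$ that $I_2(s,\rho)\ge0$ for $1\le\rho\le\rho_0$. Lemma 2(iii) and compactness allow this.

Let $J$ be a symmetric nonnegative $n\times n$ matrix, and put $\mathcal E(u)=\|u\|_2^2-u^{\mathsf T}Ju$. Call $J$ *$\varepsilon$-stable* if

$$\mathcal E(u)\ge\varepsilon\sum_iu_i^s\qquad\text{for all }u\in[0,1]^n. \tag{1}$$

Taking $u$ to be a Perron vector shows that $J$ then has spectral radius less than 1. Put $\Gamma=\sum_{k\ge0}J^k$ and $\chi=\Gamma\mathbf 1$. Scalar functions are applied to vectors coordinatewise.

**Lemma 3** *Let $J$ be $\varepsilon$-stable with entries at most $\kappa$, where $\kappa n\ge1/2$. Put*

$$B=n(\kappa n)^{-s},\qquad\Lambda=\ln(4\kappa n),\qquad\bar\chi=1+\kappa\|\chi\|_1 .$$

*Then, with constants depending on $s$ and $\varepsilon$:*

(i) $1\le\chi_i\le\bar\chi\le C(\kappa n)^{s-1}=C/(\kappa B)$;

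(ii) *if $y=\Gamma f$ with $f\ge0$, then* $\sum_i\chi_iy_i^2\le C\Lambda\|y\|_\infty\|y\|_1$;

(iii) *the vector $(\Gamma_{ii}-1)_i$ has $\ell^{s/(s-1)}$ norm at most $C\Lambda B^{-1/s}$.*

**Proof** For $t>0$, let $u^{(t)}$ be the solution of $u=\min(\mathbf 1,Ju+t\mathbf 1)$ obtained by iteration from zero. It increases with $t$. Since $u-Ju\le t\mathbf 1$, stability gives $\varepsilon\|u\|_s^s\le t\|u\|_1\le tn^{1-1/s}\|u\|_s$. Thus

$$\|u^{(t)}\|_s^{s-1}\le tn^{1-1/s}/\varepsilon,\qquad\|u^{(t)}\|_1\le n(t/\varepsilon)^{1/(s-1)}. \tag{2}$$

(i) For $t_0=c(\kappa n)^{1-s}$ with $c$ small, (2) gives $t_0+\kappa\|u^{(t_0)}\|_1<1$. The truncation at 1 is therefore inactive, so $u^{(t_0)}=t_0\chi$ and $\bar\chi<1/t_0$. The other inequalities follow from $\chi=\mathbf 1+J\chi$.

(ii) For $t>0$ let $g=\min(y,t\chi)$. Then $g-Jg\ge0$, so

$$\mathcal E(g)\le y\cdot(g-Jg)=f\cdot g\le t\,f\cdot\chi=t\|y\|_1 .$$

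Applying (1) to $g/\|g\|_\infty$ gives $\varepsilon\sum g_i^3\le\|g\|_\infty\mathcal E(g)$. The indices with $t/2<y_i/\chi_i\le t$ have $\chi_iy_i^2\le2g_i^3/t$. Their total contribution is thus at most $(2/\varepsilon)\min(\|y\|_\infty,t\bar\chi)\|y\|_1$. Sum over $t=2^{-k}\|y\|_\infty$, $k\ge0$, and use (i).

(iii) Let $t_k=2^kt_0$, $u_k=u^{(t_k)}$ and $V_k=\{i:u_k(i)=1\}$. Then $V_0$ is empty, and $V_k=[n]$ for some $k=O(\Lambda)$.

Weight each walk by the product of the entries of $J$ along it. Outside $V_k$ we have $u_k=Ju_k+t_k\mathbf 1$. Iterating this identity shows that the walks from $i$ that avoid $V_k$ have total weight at most $u_k(i)/t_k$. It also shows that the walks from $i$ stopped on first reaching $V_k$ have total weight at most $u_k(i)$.

Now $\Gamma_{ii}-1$ is the weight of the closed walks of positive length at $i$. Consider those that avoid $V_k$ but meet $V_{k+1}$, and cut each at its first vertex $j$ in $V_{k+1}$. The remainder, reversed, is a walk from $i$ avoiding $V_k$, followed by one step to $j$. Therefore

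$$\Gamma_{ii}-1\le\sum_k\frac\kappa{t_k}u_k(i)u_{k+1}(i)\le\sum_k\frac\kappa{t_k}u_{k+1}(i)^{s-1}.$$

By (2), each of the $O(\Lambda)$ terms has $\ell^{s/(s-1)}$ norm at most $2\kappa n^{1-1/s}/\varepsilon=2B^{-1/s}/\varepsilon$. ∎

We now choose the coupling constant. For a constant $\varepsilon\le1/3$, to be fixed shortly, let

$$\kappa=\min\left\{\frac{\|u\|_2^2-\varepsilon\sum u_i^s}{u^{\mathsf T}Au}\;:\;u\in[0,1]^n,\ \|u\|_\infty=1,\ u^{\mathsf T}Au>0\right\},$$

and set $J=\kappa A$ and $K=Q\kappa$. Then $2/(3\lambda)\le\kappa\le1/\lambda$, and $J$ is $\varepsilon$-stable by scaling.

From now on $u$ is a minimiser and $S=\sum u_i^s$. Equality holds in (1) at $u$. Decreasing one coordinate at a time shows that

$$u-Ju\le\tfrac32\varepsilon\,u^{s-1}, \tag{3}$$

which is trivial at the zero coordinates. At a coordinate equal to 1, (3) gives $\kappa\|u\|_1\ge1/2$. By Hölder's inequality,

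$$S\ge B/8. \tag{4}$$

**Claim 4** *Let*

$$\Phi(t)=\frac1Q\sum_i\int_0^{tu_i}D(x)\,dx+\frac12D(tu)^{\mathsf T}JD(tu).$$

*There is $c_0>0$, depending only on $Q$ and $s$, such that $\Phi(t)\ge c_0t^2S$ for some $t\ge c_0$.*

**Proof** Substitution and integration by parts give

$$\int_0^\infty\Phi(t)t^{-s-1}dt=\frac{I(s)S}{Qs}+\kappa\sum_{ij\in E}u_i^s\,I_2(s,u_j/u_i).$$

Here each edge is written with $u_i\le u_j$, and edges with $u_i=0$ are omitted. An edge contributes negatively only if $u_j>\rho_0u_i$. In that case Lemma 2(iii) gives

$$u_i^sI_2(s,u_j/u_i)\ge-\frac{I(s)}Qu_i^{s-1}u_j\ge-\frac{I(s)}{12Q}u_iu_j^{s-1}.$$

By (3),

$$\sum_ju_j^{s-1}(Ju)_j=S-\mathcal E(u)+(u-u^{s-1})\cdot(u-Ju)\le2S .$$

So the integral is at least $I(s)S/(6Q)$.

Since $\|J\|\le1$, we have $|\Phi(t)|\le Ct^3S$ for $t\le1$. Hence the range $t\ge c$, for a small constant $c$, contributes at least $I(s)S/(12Q)$. As $\int_c^\infty t^{1-s}dt$ is finite, the claim follows. ∎

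Fix $\varepsilon=\min(1/3,c_0/2)$. Let $\delta=c/\Lambda$ with $c$ sufficiently small, and put $b=\delta\chi/\bar\chi$. For each vertex $v$, define a vector $a^v$ by $a^v_j=\delta A_{vj}/\chi_v$.

**Lemma 5** *For each $v$ there is a vector $z$ with $b\le z\le\mathbf 1$ and $z\ge Jz+a^v+2z^2$.*

**Proof** Let $f=a^v+(\delta/\bar\chi)\mathbf 1$. Then $\|f\|_\infty\le2\delta$. Also $\kappa\,\chi\cdot f\le2\delta$, because $J\chi\le\chi$.

Iterate $z\mapsto z'=\Gamma(f+2z^2)$ from zero. Suppose $\kappa\|z\|_1\le3\delta$ and $\|z\|_\infty\le6\delta$. By Lemma 3(ii),

$$\kappa\|z'\|_1=\kappa\,\chi\cdot(f+2z^2)\le2\delta+C\Lambda\delta^2\le3\delta .$$

Since $z'=Jz'+f+2z^2$, also $\|z'\|_\infty\le3\delta+2\delta+72\delta^2\le6\delta$. The iterates therefore increase to a limit, which has the stated properties. ∎

Let $N(v)$ be the neighbourhood of $v$. Our disordered phase is the decreasing event

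$$\Omega_0=\{\omega:\ K\,|N(v)\cap\mathcal C|\le b_v\text{ for every vertex }v\text{ and every cluster }\mathcal C\}.$$

For the rest of this section, assume that $B/\Lambda^2$ exceeds a sufficiently large constant. Then $\Omega_0$ contains the empty set, by Lemma 3(i). Write $\varphi_0=\varphi(\,\cdot\mid\Omega_0)$.

**Lemma 6** *Under $\varphi_0$, a given rooted subtree of $G$ is open with probability at most $\prod_j\kappa e^{b_j}$, the product being over its non-root vertices.*

**Proof** Let $j$ be a childless vertex with parent $i$, and condition on a value of $\omega^j$ compatible with $\Omega_0$. The group in (∗) containing the edge $ij$ has some size $d$ with $Kd\le b_j$. So under $\varphi$ this edge is open with conditional probability

$$\frac{(1-e^{-K})e^{Kd}}{e^{Kd}+Q-1}\le\kappa e^{b_j}.$$

By the FKG inequality for random cluster distributions [13], conditioning further on the decreasing event $\Omega_0$ cannot increase this probability. The rest of the tree is determined by $\omega^j$, so induction applies. ∎

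**Proposition 7** $\varphi(\Omega_0)\le1/2$.

**Proof** Let $q_{ij}$ be the $\varphi_0$-probability that $i$ and $j$ lie in the same cluster. We first bound these correlations. Put $J'_{ij}=J_{ij}e^{(b_i+b_j)/2}\le2\kappa$. With $z$ as in Lemma 5, the inequality $2y_iy_j\le y_i^2z_j/z_i+y_j^2z_i/z_j$ gives

$$\mathcal E(y)\ge\sum_i\Bigl(1-\frac{(Jz)_i}{z_i}\Bigr)y_i^2\ge2\sum_ib_iy_i^2 .$$

For $x\in[0,1]^n$ and $y_i=e^{b_i/2}x_i\le 2$, it follows that

$$\|x\|_2^2-x^{\mathsf T}J'x\ge\mathcal E(y)-\sum b_iy_i^2\ge\tfrac12\mathcal E(y)\ge\tfrac\varepsilon4\sum x_i^s .$$

So $J'$ is $(\varepsilon/4)$-stable. Applying Lemma 6 to paths shows that $\sum_jJ_{ij}q_{ij}$ is at most the $J'$-weight of the closed walks of positive length at $i$. By Lemma 3(iii), Hölder's inequality and (4),

$$\sum_{i,j}u_iJ_{ij}q_{ij}\le C\Lambda(S/B)^{1/s}\le C\Lambda S/B. \tag{5}$$

Now let $\nu$ be the law of $\sigma$ given $\Omega_0$. Take $t$ from Claim 4, and put $x=tu$ and $r=\theta(x)$. Let $\nu'$ result from resetting each $\sigma_i$ to colour 1, independently with probability $r_i$. Let $U$ be the uniform law on colourings, and let $U'$ be its image under the same operation.

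Write KL for relative entropy. Data processing gives $\mathrm{KL}(\nu\|\pi)\le-\ln\varphi(\Omega_0)$ and $\mathrm{KL}(\nu'\|U')\le\mathrm{KL}(\nu\|U)$. The law $\nu'$ has the same one-vertex marginals as the product law $U'$, so $\mathrm{KL}(\nu'\|U)=\mathrm{KL}(\nu'\|U')+\mathrm{KL}(U'\|U)$. Consequently

$$-\ln\varphi(\Omega_0)\ge\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu'\|\pi)\ge K(\operatorname{Exp}_{\nu'}\mathrm{mon}-\operatorname{Exp}_\nu\mathrm{mon})-\mathrm{KL}(U'\|U).$$

Resetting changes the probability that $ij$ is monochromatic by at least $(1-1/Q)(r_ir_j-(r_i+r_j)q_{ij})$. Direct calculation gives $\mathrm{KL}(U'\|U)=(1-1/Q)\sum_i(x_ir_i-\int_0^{x_i}\theta)$. Thus

$$\frac{-\ln\varphi(\Omega_0)}{Q-1}\ge\frac12r^{\mathsf T}Jr-\frac1Q\sum_i\Bigl(x_ir_i-\int_0^{x_i}\theta\Bigr)-\sum_{i,j}r_iJ_{ij}q_{ij}.$$

On substituting $r=x/Q+D(x)$, the first two terms become

$$\Phi(t)+\frac{\mathcal E(x)}{2Q^2}-\frac{r\cdot(x-Jx)}Q .$$

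By (3) and $r\le x$, this is at least $\Phi(t)-\varepsilon t^2S\ge c_0t^2S/2$. By (5), the remaining sum is at most $Ct\Lambda S/B$. Since $t\ge c_0$ and $B/\Lambda^2$ is large, (4) completes the proof. ∎

## 4 Dynamics

It remains to show that $\Omega_0$ is hard to leave. As in [12], the reason is that clusters are controlled by a subcritical branching process. Here every vertex has its own type, and we sum over trees in the manner of Aizenman and Newman [1].

**Proposition 8** *Let $Q\ge3$ and $s'>s_Q$. There is $c>0$ such that every $n$-vertex graph $G$ with spectral radius $\lambda>0$ has a coupling constant $K\in[2Q/(3\lambda),Q/\lambda]$ for which*

$$\tau(G,K)\ge c\,n^{-4}\exp\bigl(c\,n(\lambda/n)^{s'}\bigr).$$

*In particular, the bound holds with $\lambda/n$ replaced by $2|E|/n^2$.*

**Proof** Apply Section 3 with $s<s'$. Then $B/\Lambda^2\ge c\,n(\lambda/n)^{s'}$. Since $\tau\ge1$, we may assume that $B/\Lambda^2$ is large.

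Fix $v$, write $a=a^v$, and take $z$ from Lemma 5. Let $\mathcal C_i$ be the cluster of $i$, and let $a(\mathcal C_i)$ be the sum of $a$ over it. Then

$$\operatorname{Exp}_{\varphi_0}e^{a(\mathcal C_i)}-1=\sum_{V\ne\emptyset}\varphi_0(V\subseteq\mathcal C_i)\prod_{j\in V}(e^{a_j}-1).$$

If $V\subseteq\mathcal C_i$, then some open tree rooted at $i$ contains $V$ and has all its childless vertices in $V$. Bound the probability of each such tree by Lemma 6, and let $y_i^{(k)}$ be the resulting contribution of trees of depth less than $k$. Then $y^{(0)}=0$, and decomposing at the root gives

$$1+y_i^{(k+1)}\le e^{a_i}\prod_j\bigl(1+J_{ij}e^{b_j}y_j^{(k)}\bigr).$$

Suppose $e^{b_j}y_j^{(k)}\le z_j$ for all $j$, and put $h=a_i+(Jz)_i\le z_i(1-2z_i)$. Then

$$e^{b_i}y_i^{(k+1)}\le he^{h+b_i}\le z_i(1-2z_i)e^{2z_i}\le z_i .$$

By induction, $\operatorname{Exp}_{\varphi_0}e^{a(\mathcal C_i)}\le2$.

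Let $\partial\Omega_0$ consist of the configurations in $\Omega_0$ that can leave it by opening one edge. Such a configuration has a vertex $v$ and a cluster $\mathcal C$ with $K|N(v)\cap\mathcal C|>b_v/2$. By Lemma 3(i),

$$a^v(\mathcal C)>\frac{\delta^2}{2K\bar\chi}\ge\frac{cB}{\Lambda^2}.$$

Markov's inequality now gives $\varphi_0(\partial\Omega_0)\le2n^2\exp(-cB/\Lambda^2)$.

Finally, let $g$ be the indicator of $\Omega_0$. Then $\mathcal H(g)\le|E|\varphi(\partial\Omega_0)$, while $\operatorname{Var}g\ge\varphi(\Omega_0)/2$ by Proposition 7. Lemma 1(i) gives the bound. The last assertion follows from $\lambda\ge2|E|/n$. ∎

## 5 Graphs that are fast at every temperature

We now fix $s\in(2,s_Q)$, and release the notation of Sections 3 and 4. Our graphs are bipartite, with *points* of equal degree on one side and *hubs* with power-law degrees on the other. As $K$ grows, the hubs become ordered gradually, starting with those of largest degree. The mean-field equation then has just one relevant solution. Most of the work lies in showing that random fluctuations do not overwhelm the weak drift towards it.

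### 5.1 The construction

There will be $n$ points. The numbers $n$, $L$ and $1/p$ are powers of two, and

$$m=\lceil\varepsilon np^s\rceil,\qquad N=mp^{-s}\asymp\varepsilon n,\qquad\mu=p^{s-1}.$$

Constants $L,\beta_0,\varepsilon,\beta_1,\delta$ will be chosen in that order, depending only on $Q$ and $s$. We then assume that $1/p$, $n$ and $m/\ln n$ exceed sufficiently large constants. In particular $np^2$ is large.

Take an integer $\ell\in[L,2L)$ and a power of two $R\in[2L,L/p]$, and put $w=\ell/R$. The resulting intervals $[w,w+1/R)$ partition $[p,1)$. For each pair $(\ell,R)$, create $\lceil mw^{-s-1}R^{-2}\rceil$ *groups*, each consisting of $R$ hubs of *weight* $w$, indexed by $\mathbb Z_R$. Each group labels the points by elements of $\mathbb Z_R$. Its hub $k$ is joined to the points with labels $k+1,\dots,k+\ell$.

We require the labels of a random point to be uniform and pairwise independent, and a standard hash family provides this. Identify the points with $\mathbb F\times\mathbb F_2^d$, where $2^d=L/p$ and $\mathbb F$ is the field of order $np/L$. Fix a linear surjection $P:\mathbb F\to\mathbb F_2^d$. Give each group its own $a\in\mathbb F$, and label $(x,y)$ by the image of $P(ax)+y$ under a map onto $\mathbb Z_R$ with equal fibres. There are $O(\varepsilon np/L)$ groups, so $\mathbb F$ is large enough when $\varepsilon$ is small.

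Finally, add $2m$ vertices joined to all the points. The resulting graph $G$ has at most $2n$ vertices and $\Omega(\varepsilon n^2p)$ edges.

Let $G'$ be obtained by merging the last $2m$ vertices into one *root*. This changes the random cluster weights by factors in $[Q^{-2m},1]$, so

$$\tau_b(G)\le Q^{2m}\tau_b(G'). \tag{6}$$

We work on $G'$ from now on. The index $i$ runs over hubs and $j$ over points. Hub $i$ has degree $nw_i$. Put $v_i=w_i/p$.

The number of hubs of weight $w$ is $(1+O(1/L))\,m\int_w^{w+1/R}x^{-s-1}dx$. So sums $N^{-1}\sum_i$ are Riemann sums for the measure $v^{-s-1}dv$ on $[1,1/p]$. In particular,

$$\frac1N\sum_iv_i^k\asymp1\quad(0\le k<s),\qquad\frac1N\sum_iv_i^2\min(1,v_iy)=O(y^{s-2}). \tag{7}$$

Every point has exactly $\ell=wR$ neighbours in a group. Hence, for every function $\psi$ and every $j$,

$$\sum_iA_{ij}\psi(w_i)=\sum_iw_i\psi(w_i). \tag{8}$$

For any bounded values $\xi_i$, put $\Delta_j=\sum_i(A_{ij}-w_i)\xi_i$. Each group contributes $O(1)$ to $\Delta_j$, so pairwise independence gives

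$$\sum_j\Delta_j=0,\qquad\sum_j|\Delta_j|^2=O(n^2p),\qquad\sum_jA_{ij}\Delta_j=O(nw_i). \tag{9}$$

### 5.2 The mean-field map

Call the colour of the root 1. Encode a colour $\sigma$ by the vector $\xi\in\mathbb R^{Q-1}$ with coordinates $1_{\sigma=1}-1_{\sigma=a}$, for $a\ne1$. The *field* at a vertex is $K$ times the sum of $\xi$ over its neighbours, with multiplicity. Updating a vertex in field $x$ gives its $\xi$ the mean $\Psi(x)$, where

$$\Psi(x)_a=\frac{1-e^{-x_a}}{1+\sum_be^{-x_b}} .$$

The map $\Psi$ has bounded derivatives, preserves order on the nonnegative orthant, and satisfies $\Psi(y\mathbf 1)=\theta(y)\mathbf 1$ and $\Psi'(0)=\mathrm{Id}/Q$.

Put $\alpha=KNp$ and $\beta=Knp$, and define

$$X=2\mu\mathbf 1+\frac1N\sum_iv_i\xi_i,\qquad F(x)=2\mu\mathbf 1+\frac1N\sum_iv_i\Psi\bigl(v_i\beta\Psi(\alpha x)\bigr).$$

The field at point $j$ is then $\alpha X+K\Delta_j$. Define the increasing scalar function $f$ by $F(x\mathbf 1)=f(x)\mathbf 1$.

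We use the norm $|x|=\max(0,\max_ax_a)-\min(0,\min_ax_a)$. It is unchanged when a different colour is taken as reference, and taking the leading colour makes $x$ nonnegative. Applying this observation to $F-2\mu\mathbf 1$, which treats the colours symmetrically, gives the first of the inequalities

$$|F(x)|\le f(|x|),\qquad F(x)\ge f(\min_ax_a)\mathbf 1\ \text{ if }x\ge0. \tag{10}$$

The second follows from monotonicity.

In Lemmas 9–11 we assume $\beta_0\le\beta\le\beta_1$, so that $K\asymp1/(np)$. Constants there may depend on $\varepsilon$ and $\beta_1$, and dependence on $\delta$ is shown by a subscript.

**Lemma 9** *Let $L$ and $\beta_0$ be large enough, independently of $\varepsilon$. Then $f$ has a unique positive fixed point $x_*$. Put*

$$\eta=\min\bigl(\tfrac12,\ \mu/x_*+x_*^{s-2}\bigr),\qquad r=\eta^{1/(s-2)}.$$

*Then $r\ge c\max(x_*,p)$ and, for arguments in any fixed bounded set:*

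(i) $f'(x_*)\le1-c\eta$;

(ii) $f(x)\le x-c_\delta\max(r,x)^{s-1}$ *for* $x\ge x_*+\delta r$;

(iii) $f(x)\ge(1+c_\delta\eta)x$ *for* $0\le x\le x_*-\delta r$;

(iv) $\|F'(x)-\mathrm{Id}\|=O(\max(r,|x|)^{s-2})$.

**Proof** Write $f(x)=h(y)$, where $y=\beta\theta(\alpha x)$ and $h(y)=2\mu+N^{-1}\sum v_i\theta(v_iy)$. Comparing the sum with an integral,

$$h(y)-yh'(y)=2\mu+y^{s-1}\int_y^{y/p}\gamma(t)t^{-s}dt+O\bigl(L^{-1}\min(y,1)^{s-1}\bigr).$$

Since $\gamma\le1$, extending the integral to infinity adds at most $\mu$. So for $L$ large, Lemma 2(ii) gives $h-yh'\ge\mu+c\min(y,1)^{s-1}$. Also $h\asymp\mu+\min(y,1)$, and $yh'/h\to0$ as $y\to\infty$, uniformly in $p$ and $m$.

Since $t\theta'(t)/\theta(t)\le1+C\theta(t)$, we have

$$\frac{xf'(x)}{f(x)}\le\frac{yh'(y)}{h(y)}\Bigl(1+\frac{Cy}\beta\Bigr),\qquad\text{where } y\le\beta .$$

The right side is at most $1/2$ once $y$ exceeds some constant $y_1$. For $y\le y_1$, we have $1-yh'/h\ge c(\mu+y^{s-1})/(\mu+y)\ge c'y$, which absorbs $Cy/\beta$ if $\beta_0$ is large. So $f(x)/x$ is strictly decreasing. Moreover $y\asymp x$ for bounded $x$, so

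$$-\frac{d\ln(f(x)/x)}{d\ln x}\ge c\,\frac{\mu+x^{s-1}}{\mu+x}. \tag{11}$$

As $2\mu\le f\le C$, there is a unique fixed point, and $2\mu\le x_*\le C$. The bound on $r$ follows by considering $x_*\ge p$ and $x_*<p$ separately.

Part (i) is (11) at $x_*$. In (ii) we have $x\ge(1+c\delta)x_*$. Integrating (11) over $[x_*,(1+c\delta)x_*]$ and over $[x/(1+c\delta),x]$ gives $\ln(x/f(x))\ge c_\delta\max(\eta,x^{s-2})$. This suffices because $x\ge\delta r$. For (iii), integrate over $[(1-c\delta)x_*,x_*]$.

Finally, (7) gives $F'(x)=f'(0)\,\mathrm{Id}+O(|x|^{s-2})$. Hence $x_*=2\mu+f'(0)x_*+O(x_*^{s-1})$, so $f'(0)=1+O(\eta)$, and (iv) follows. ∎

### 5.3 Reaching the fixed point

A *round* updates all the points and then all the hubs. Put

$$e_i=\Bigl(\frac{v_i\ln n}{np}\Bigr)^{1/2}+\frac1{np^2},\qquad\bar e=\frac1N\sum_iv_i^2e_i,\qquad\nu=\Bigl(\frac{\ln n}{n\eta}\Bigr)^{1/2}.$$

We have $v_i^{5/2}\le v_i^{1+s/2}p^{(s-3)/2}$, $np^s\asymp m$ and $r\ge cp$. With (7), these give

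$$\frac{\bar e}\eta+\frac\nu r=O\Bigl(\sqrt{\ln n/m}\Bigr),\qquad\frac1{np}=O(\eta\nu). \tag{12}$$

**Lemma 10** *From any configuration, let one round take $X$ to $X'$.*

(i) *$\operatorname{Exp}X'=F(X)+O(1/(np))$, and $X'-\operatorname{Exp}X'$ is subgaussian with variance proxy $O(1/n)$.*

(ii) *With probability $1-O(n^{-5})$, every hub $i$ is updated in field $v_i\beta\Psi(\alpha X)+O(e_i)$, and every point ends the round in field $\alpha F(X)+O(\bar e)$.*

**Proof** Let $h_i$ be the field in which hub $i$ is updated. It is a sum of $nw_i$ independent terms of size $O(K)$. Expanding $\Psi(\alpha X+K\Delta_j)$ to second order and using (9),

$$\operatorname{Exp}h_i=v_i\beta\Psi(\alpha X)+O\Bigl(K^2nw_i+K^3\sum_jA_{ij}|\Delta_j|^2\Bigr). \tag{13}$$

Also $\operatorname{Exp}\Psi(h_i)=\Psi(\operatorname{Exp}h_i)+O(K^2nw_i)$. Multiply the errors by $v_i/N$ and sum, using (7)–(9). The total is $O(K^2np+K^3n^2p^2)=O(1/(np))$.

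Given the points, $X'$ is a sum of independent terms whose squared ranges total $O(1/n)$. One point changes the conditional mean of $X'$ by $O(Kp)=O(1/n)$, by (8). The method of bounded differences [19] gives (i).

The error in (13) is $O(1/(np^2))$, so Hoeffding's inequality gives the first part of (ii). When that holds, (8) shows that the final field at each point has conditional mean $\alpha F(X)+O(\bar e)$. By Hoeffding's inequality again, it deviates from this by $O(K\sqrt{np\ln n})=O(\bar e)$. ∎

**Lemma 11** *From any configuration, perform $n$ rounds, update the points, update the root, and perform $2n$ further rounds. With probability at least $n^{-C_\delta}$, this reaches a state from which, with probability $1-o(1)$, we have $|X-x_*\mathbf 1|\le6\delta r$ throughout the next $n^2$ rounds.*

**Proof** The noise in one round may exceed the drift, so we first filter it out. In a sequence of rounds, let $\zeta_{k+1}$ be $X_{k+1}$ minus its conditional mean, and put

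$$M_{k+1}=(1-\eta)M_k+\zeta_{k+1},\qquad Y_k=X_k-M_k .$$

If $M_0=O(\nu)$, then Lemma 10(i) shows that, with probability $1-o(1)$, we have $M_k=O(\nu)$ for all $k\le n^3$. On this event, Lemma 9(iv) and (12) give

$$Y_{k+1}=F(Y_k)+O\bigl(\nu\max(r,|Y_k|)^{s-2}\bigr). \tag{14}$$

*Descent.* Take $M_0=0$. By (12), $\nu/r$ is as small as we please. So (10), (14) and Lemma 9(ii) show that $|Y_k|$ falls by at least $c_\delta r^{s-1}$ per round until it is at most $x_*+\delta r$, and then stays at most that. Since $r^{s-1}\ge cm/n$, the first $n$ rounds suffice.

*Aligning the root.* After the points are updated, their average $\xi$ is $\Psi(\alpha X)+O(\nu)$ with probability $1-o(1)$, by (9) and Hoeffding's inequality. With probability at least $1/Q$, the root then takes a colour that is most frequent among the points. Make this the reference colour.

The average is now nonnegative. So the old vector $X$, written in the new coordinates, is at least $-C\nu\mathbf 1$. Replacing the root's old contribution by $2\mu\mathbf 1$ cannot decrease a coordinate, and changes the norm by $O(\mu)=O(r)$. Restart the filter with $M_0=-C\nu\mathbf 1$, so that $Y_0\ge0$ and $|Y_0|=O(r)$.

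The descent argument keeps $|Y_k|=O(r)$ and again brings it below $x_*+\delta r$. If $x_*\le2\delta r$, this proves the lemma. Otherwise put $\bar z=x_*-\delta r\ge\delta r$ and $z_k=\min(\bar z,\min_a(Y_k)_a)$. While $z_k\ge0$, we obtain from (10), (14) and Lemma 9(iii) that

$$z_{k+1}\ge\min\bigl(\bar z,\ (1+c_\delta\eta)z_k-C_1\eta\nu\bigr). \tag{15}$$

Once $z_k\ge2C_1\nu/c_\delta$, it gains at least $C_1\eta\nu$ per round until it reaches $\bar z$, where it remains. This takes at most $n$ rounds, and the conclusion then follows. It remains to reach the level $2C_1\nu/c_\delta$, which is less than $\bar z$.

*A push.* Modify the first $\lceil1/\eta\rceil\le n$ rounds after the restart. Each hub with $v_i<2$, when updated, is now forced to colour 1 with probability $\rho=C_\delta\eta\nu$. There are $\Theta(n)$ such hubs. Their fields are bounded, so every colour has probability at least $c$ in an ordinary update.

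The modification therefore adds between $c\rho$ and $C\rho$ to each coordinate of the conditional mean of $X_{k+1}$, and it preserves the subgaussian bound. In these rounds, define $\zeta_k$ using the modified mean. The descent argument is unaffected, because $\rho$ is small compared with $\eta r$. The second entry in (15) gains $c\rho$. So for $C_\delta$ large, the modified process reaches the required level, with $M_k=O(\nu)$, with probability at least $1/2$.

Each modified update has relative entropy $O(\rho^2)$ with respect to an ordinary one. The total is $H=O(n\rho^2/\eta)=O_\delta(\ln n)$. By data processing, an event of modified probability at least $1/2$ has true probability at least $e^{-2H}/4$. This is at least $n^{-C_\delta}$. ∎

### 5.4 Coupling

**Proposition 12** *Let $Q\ge3$ and $2<s<s_Q$. There is $C$ such that, for all $\bar n\ge2$ and $0<\bar p\le1$, some graph $G$ with $\bar n$ vertices and at least $\bar p\binom{\bar n}2$ edges has*

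$$T(G)\le\bar n^C\exp(C\bar n\bar p^{\,s}).$$

**Proof** We show that $\tau_b(G')\le n^C$ for every $K$. By Lemma 1(ii), it suffices to couple the colourings with probability $n^{-O(1)}$ in $n^{O(1)}$ moves, since one further move couples the bonds. There are three cases.

*Case 1: $\beta_0\le\beta\le\beta_1$.* In two independent copies, recolour the clusters and then run the schedule of Lemma 11. By colour symmetry, with probability $n^{-O(1)}$ both copies succeed and their roots have the same colour.

Put $y_*=\beta\theta(\alpha x_*)$ and run one more round. By Lemma 10(ii), however the copies are coupled, the following holds in both for the remainder of the $n^2$ rounds with probability $1-o(1)$. Points are updated in field $\alpha x_*\mathbf 1+O(\delta r+\bar e)$, and hub $i$ is updated in field $v_iy_*\mathbf 1+O(\delta rv_i+e_i)$.

We use a weighted coupling in the spirit of [4]. Give the colours the star metric $d$, in which $d(1,a)=1$ and $d(a,b)=2$ for distinct $a,b\ne1$. The transportation distance between two laws $P,P'$ on colours is $\sum_{a\ne1}|P_a-P'_a|$.

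Start from a field $y\mathbf 1$ with $y\ge0$, and move it in the direction corresponding to a neighbour changing from $a$ to 1. No probability other than $P_1$ increases. So, per unit of coupling, the law moves at speed $P_1(1-P_1+P_a)=\theta'(y)$. At a general field $h$, the speed is at most $\theta'(y)+O(\min(1,|h-y\mathbf 1|))$. The difference between the two copies' fields at a vertex is a signed combination of these directions, with total coefficient at most $K$ times the sum of $d$ over its neighbours.

Couple each update optimally, and set all distances to zero if a field estimate fails. Updating the points bounds the expectation of $\sum_jd(\sigma_j,\sigma_j')$ in terms of $\sum_iw_id(\sigma_i,\sigma_i')$. By (8), updating the hubs does the reverse. So one round multiplies the expectation of the latter sum by at most

$$K^2n\bigl(\theta'(\alpha x_*)+O(\delta r+\bar e)\bigr)\sum_iw_i^2\bigl(\theta'(v_iy_*)+O(\min(1,\delta rv_i)+e_i)\bigr).$$

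By (7), this equals $f'(x_*)+O(\delta^{s-2}\eta+\bar e)$. Choose $\delta$ small and then $m/\ln n$ large. By Lemma 9(i) and (12), the factor is at most $1-c\eta$. Since $\eta\ge1/n$, the copies coalesce within the $n^2$ rounds with probability $1-o(1)$.

*Case 2: $\beta<\beta_0$.* Recolour the clusters so that the roots agree, and use the same coupling. The speed is always $O(1)$, so the factor per round is $O(K^2n\sum w_i^2)=O(\varepsilon\beta_0^2)$, with a constant independent of $\varepsilon$. We choose $\varepsilon$ to make this at most $1/2$.

*Case 3: $\beta>\beta_1$.* Let $W=\sum w_i\asymp\varepsilon np$. Update every edge once. The resulting $\omega$ dominates independent percolation with parameter $q=(1-e^{-K})/Q$, and $qW$ is large if $\beta_1$ is.

Suppose no cluster contains hubs of total weight at least $0.99W$. Then the hubs split into two sets, each of weight at least $0.01W$, with no cluster meeting both. By (9), for any set of hubs, all but $O(1/p)$ points have a number of neighbours in it that is within $0.005W$ of its weight. So a given split occurs with probability at most $(2e^{-0.005qW})^{n/2}\le4^{-n}$. There are at most $2^n$ splits.

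Thus such a cluster exists with probability $1-o(1)$. Recolour the clusters. With probability bounded below, it receives colour 1 in both copies. (In this case 1 is a fixed colour, not necessarily that of the root.)

Call a vertex *safe* if at least three quarters of its edges lead to colour 1. A safe vertex of degree $k$ chooses colour 1 with probability at least $1-Qe^{-Kk/2}\ge0.99$, because $Kk\ge c\varepsilon\beta_1$. Since $2m\le0.01W$, all but $O(1/p)$ points are now safe. The exceptions form a small fraction of the neighbourhood of any hub or of the root, since $np^2$ is large.

Alternately update the points and the other side of $G'$, including the root. All degrees are $\Omega(\sqrt n)$. By Chernoff's bound, with probability $1-o(1)$, every vertex is safe whenever it is updated in the $n$ sweeps following the first.

When a vertex of degree $k$ is safe in both copies, each disagreeing edge contributes $O(Ke^{-Kk/2})$ to the total variation distance between its two laws. Discounting runs in which safety fails, each sweep therefore multiplies the largest disagreement probability by at most $\max_kO(Kke^{-Kk/2})$. This is at most $1/2$ for $\beta_1$ large, so the copies coalesce in $O(\log n)$ sweeps.

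*Conclusion.* By (6) and Lemma 1(i), $T(G)\le n^CQ^{2m}$. Take $n\in(\bar n/4,\bar n/2]$, and take $p$ within a factor 2 of $C'\max(\bar p,(\ln n/n)^{1/s})$, with $C'$ large. Then $G$ has enough edges, $m/\ln n$ is large, and $m=O(\bar n\bar p^{\,s}+\ln\bar n)$. Add isolated vertices to bring the total to $\bar n$.

This fails to make $n$ and $1/p$ large only if $\bar n$ is bounded or $\bar p$ is bounded below. In those cases use the complete graph. One step reaches the all-1 colouring with probability at least $Q^{-\bar n}$, so its relaxation time is at most $Q^{\bar n}$. ∎

**Corollary 13** *Let $Q\ge3$ and $\varepsilon>0$, and let $n$ be sufficiently large.*

(i) *Every $n$-vertex graph with at least $n^{2-1/s_Q+\varepsilon}$ edges has $T(G)\ge\exp(n^{2\varepsilon})$.*

(ii) *Some $n$-vertex graph with at least $n^{2-1/s_Q-\varepsilon}$ edges has $T(G)\le n^C$, where $C$ depends only on $Q$ and $\varepsilon$.*

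**Proof** For (i), apply Proposition 8 with $s'$ so close to $s_Q$ that $1-s'/s_Q+s'\varepsilon>2\varepsilon$. For (ii), apply Proposition 12 with $\bar p=n^{-1/s}$, where $s<s_Q$ satisfies $1/s<1/s_Q+\varepsilon$. ∎

The polynomial in (ii) depends on $\varepsilon$, and we have not determined what happens at exactly $n^{2-1/s_Q}$ edges.
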